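\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Facets for Influence Maximization: A Complete Characterization for Submodular Optimality Cuts and the Limits of Strengthening Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the submodular optimality cuts used in exact methods for influence maximization with at most $k$ seeds. Each scenario has one such cut for every node set $S$. Wu and K\"u\c{c}\"ukyavuz gave two necessary conditions for a cut to be facet defining, and proved them sufficient for $|S|\le1$. We give a necessary and sufficient condition for every $S$, every $k$ and every live-arc graph. It is a simple reachability condition for $|S|\le k$, and it can be tested in polynomial time whenever $|S|-k$ is bounded above by a constant. Without this bound, recognizing facets is NP-complete. For the linear threshold model, we give a closed formula for the budgets under which a cut is a facet, and we construct a facet through any incumbent solution in linear time. For the independent cascade model, we show that finding such a facet, of any form, is NP-hard. In fact, on $n$ nodes, a face of dimension at least $n-k+t$ can be found in time $n^{O(t)}$, whereas guaranteeing dimension $n-k+k^{\varepsilon}$ is NP-hard for every fixed $0<\varepsilon\le1$.

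\medskip\noindent
\emph{Keywords:} influence maximization; independent cascade; linear threshold; submodularity; facets; computational complexity
\end{abstract}

\section{Introduction}

In influence maximization, a planner selects at most $k$ members of a social network, called seeds, so that the expected number of members eventually influenced is as large as possible. Exact methods sample scenarios of the diffusion process and approximate the spread in each scenario from above by linear inequalities. These optimality cuts are added to a master problem as they are needed, and the quality of its relaxation depends on their strength. This raises two questions. Which of the cuts in use are facet defining? When a cut is not, can it be replaced efficiently by one that is?

\subsection{Literature Review}

\citet{KKT03} show that the independent cascade and linear threshold models can be represented by random \emph{live-arc graphs}, in which the spread is the number of nodes reachable from the seeds. \citet{WK15} formulate the sampled problem as a two-stage stochastic program and solve it by delayed constraint generation with the submodular inequalities of \citet{NW81}. Their main polyhedral result, restated as Proposition~\ref{prop:wk} below, is the closest work to ours. It gives necessary facet conditions that are sufficient for $|S|\le1$. The authors show by example that these conditions are not sufficient for $|S|=2$.

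\citet{GLRS21} treat the problem as a maximal covering location problem, relate its Benders cuts to the submodular cuts, and obtain much faster algorithms. \citet{CFL19} study Benders cuts for covering problems in general, and \citet{CCDYZ21} add presolving based on strong components. Polyhedral results for related submodular sets are given by \citet{AA11} for concave utilities, by \citet{WK19} for probabilistic partial set covering, and by \citet{HWK23} for robust submodular maximization; see \citet{KY23} for a survey. To our knowledge, the gap between the necessary and the sufficient conditions of \citet{WK15} has not been closed.

Recognizing facets is known to be hard for several other polyhedra \citep{PY84,CZ22}, sometimes even within a given class of valid inequalities \citep{NIZA24}. One of our hardness results is of this type. The other concerns a search problem, in which the algorithm may return any facet-defining optimality cut through a given point.

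\subsection{Our contributions}

We answer both questions for all budgets $k$.
\begin{enumerate}
\item We characterize the facet-defining submodular cuts on every live-arc graph (Theorem~\ref{thm:main}). For $|S|<k$, the cut is a facet exactly when $S$ contains no node of in-degree zero. For $|S|=k$, three explicit conditions decide the question. These two cases include every cut generated by the algorithm of \citet{WK15}. For larger sets, the test takes time $n^{|S|-k+O(1)}$.
\item For the linear threshold model, we give a linear-time test for sets of any size (Theorem~\ref{thm:lt}). We also show that delayed constraint generation can be run with facets only, at linear cost per cut (Theorem~\ref{thm:forest}).
\item For the independent cascade model, we show that recognition is NP-complete, and that the exponent in (i) has optimal order under the exponential time hypothesis (Theorem~\ref{thm:recog}).
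\item We bound what any strengthening procedure can achieve (Theorem~\ref{thm:gen}). Dropping one seed from the incumbent gives a cut whose face has dimension at least $n-k+1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure guarantees dimension $n-k+k^\varepsilon$.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:cuts} reviews the cuts and the known facet conditions. Section~\ref{sec:main} gives the characterization and its special cases. Sections~\ref{sec:lt} and~\ref{sec:ic} treat the linear threshold and independent cascade models, respectively. Section~\ref{sec:conc} concludes.

\section{Submodular Optimality Cuts of \citet{WK15}}\label{sec:cuts}

Each cut involves a single scenario, so we fix one and omit its index. Let $G=(V,A)$ be its live-arc graph, a directed graph without loops, with $n$ nodes and $m$ arcs. Let $\hat R(X)$ be the set of nodes reachable from $X\subseteq V$, including $X$ itself, and let $\sigma(X)=|\hat R(X)|$. A \emph{root} is a node of in-degree zero, and $T$ is the set of roots. We identify sets with their characteristic vectors, and write $X+j$, $X-j$ and $a(X)$ for $X\cup\{j\}$, $X\setminus\{j\}$ and $\sum_{j\in X}a_j$.

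For an integer $k\ge1$, the polyhedron of interest is
\[
P_k=\operatorname{conv}\Big\{(\theta,x)\in\R\times\{0,1\}^V:\ \theta\le\sigma(x),\ \sum_{j\in V}x_j\le k\Big\}.
\]
It has dimension $n+1$. For $S\subseteq V$, put $U=\hat R(S)$ and $W=V\setminus U$. No arc goes from $U$ to $W$. The \emph{submodular optimality cut} for $S$ is
\begin{equation}\label{eq:cut}
\theta\le\sigma(S)+\sum_{j\in W}r_j(S)\,x_j,\qquad\text{where } r_j(S)=|\hat R(j)\cap W|.
\end{equation}

\begin{proposition}[{\citealp[Proposition 4.2 of the arXiv version]{WK15}}]\label{prop:wk}
If \eqref{eq:cut} is facet defining for $P_k$, then $S\cap T=\emptyset$, and $S$ is reachable from a set of fewer than $k$ roots. These conditions are sufficient if $S=\emptyset$, or if $|S|=1$ and $k\ge2$.
\end{proposition}

We include the budget in the definition of $P_k$, as the proof of this proposition does. Its second condition should be read for acyclic graphs. Indeed, if $V=\{1,2,3\}$, $A=\{(1,2),(2,1)\}$ and $k=2$, then $S=\{1\}$ gives the facet $\theta\le2+x_3$, although no root reaches $S$. Our results allow cycles and do not rely on Proposition~\ref{prop:wk}.

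More generally, an \emph{optimality cut} is any inequality $\theta\le\alpha+\pi^\top x$ that is valid for $P_k$. A set $X$ is \emph{tight} for it if $|X|\le k$ and $\sigma(X)=\alpha+\pi(X)$. The \emph{dimension} of the cut is that of the face it defines, which equals the affine dimension of the family of tight sets. Call $(a,b)\in\R^V\times\R$ an \emph{equation} of the cut if $a(X)=b$ for every tight $X$. We use the standard test \citep{NW88}: a cut is a facet if and only if its only equation is $(0,0)$.

Inequality \eqref{eq:cut} depends on $S$ only through $U$. We call $S$ \emph{reduced} if none of its nodes is reachable from another. Deleting such nodes one at a time reduces any set, without changing $U$ or $S\cap T$. Let $C_i$ be the strong component of node $i$. If $S$ is reduced, then
\begin{equation}\label{eq:source}
\text{a node $u\in U$ reaches $i\in S$ if and only if $u\in C_i$.}
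\end{equation}
To see this, note that some $i'\in S$ reaches $u$. If $u$ reaches $i$, then $i'=i$, and hence $u\in C_i$.

\section{Necessary and Sufficient Facet Conditions}\label{sec:main}

In this section, we first describe the tight sets of \eqref{eq:cut}, and then show that their affine hull is determined by small subsets of $W$. Unless stated otherwise, $S$ is reduced. We let $d=|S|-k$.

A set $Y\subseteq W$ is a \emph{packing} if the sets $\hat R(j)\cap W$, $j\in Y$, are pairwise disjoint. Every subset of a packing is a packing. For $Y\subseteq W$, define
\[
N(Y)=\hat R(Y)\cap S,\qquad g(Y)=|N(Y)|-|Y|,\qquad X_Y=Y\cup(S\setminus N(Y)).
\]
The \emph{gain} $g(Y)$ is the number of seeds saved by using $Y$ in place of $N(Y)$. Thus $|X_Y|=k+d-g(Y)$. A node of $N(Y)\setminus N(Y-j)$ is \emph{private} to $j$ in $Y$.

\begin{lemma}\label{lem:tight}
A set $X$ with $|X|\le k$ is tight for \eqref{eq:cut} if and only if $Y=X\cap W$ is a packing and $U\subseteq\hat R(X)$. The latter holds if and only if $X$ meets $C_i$ for each $i\in S\setminus N(Y)$.
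\end{lemma}

\begin{proof}
At $X$, the right-hand side of \eqref{eq:cut} exceeds $\sigma(X)$ by
\[
|U\setminus\hat R(X)|+\Big(\sum_{j\in Y}|\hat R(j)\cap W|-|\hat R(Y)\cap W|\Big).
\]
Both terms are nonnegative, and they vanish exactly under the stated conditions. The last statement follows from \eqref{eq:source}, because $X$ reaches all of $U$ if and only if it reaches all of $S$.
\end{proof}

In particular, every tight set $X$ satisfies $|X|\ge|X_{X\cap W}|$. For a packing $Y$, the set $X_Y$ is tight if $g(Y)\ge d$, and it leaves room for another seed if $g(Y)\ge d+1$.

\begin{lemma}\label{lem:small}
If $s$ is an integer and $g(Y)\ge s$, then some $Y_0\subseteq Y$ has $g(Y_0)\ge s$ and $|Y_0|\le\max\{s,0\}$.
\end{lemma}

\begin{proof}
For $s\le0$, take $Y_0=\emptyset$. Otherwise, let $Y_0$ be a minimal subset of $Y$ with gain at least $s$. Each $j\in Y_0$ has at least two private nodes in $Y_0$, since otherwise $g(Y_0-j)\ge g(Y_0)$. Hence any $s$ nodes of $Y_0$ form a set of gain at least $s$. By minimality, $|Y_0|\le s$.
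\end{proof}

Lemma~\ref{lem:small} leads us to the families
\[
\Y=\{Y\text{ a packing}:\ g(Y)\ge d,\ |Y|\le\max\{d+1,0\}\},\qquad
\Y^+=\{Y\in\Y:\ g(Y)\ge d+1\}.
\]
A node $j\in W\setminus Y$ is \emph{compatible} with a packing $Y$ if $Y+j$ is a packing. Let $Q(Y)$ be the set of such nodes, and put
\[
Z(Y)=Q(Y)\ \cup\ (U\setminus S)\ \cup\ \{i\in S:|C_i|\ge2\}\ \cup\ N(Y\cup Q(Y)),
\qquad Z=\bigcup_{Y\in\Y^+}Z(Y).
\]

\begin{theorem}\label{thm:main}
For any live-arc graph, any $k\ge1$ and any reduced set $S$, inequality \eqref{eq:cut} is facet defining for $P_k$ if and only if
\begin{enumerate}
\item $\Y^+\ne\emptyset$, and
\item the sets $X_Y\setminus Z$, $Y\in\Y$, affinely span $\R^{V\setminus Z}$.
\end{enumerate}
Whenever (i) holds, the cut has dimension $|Z|+\dim\operatorname{aff}\{X_Y\setminus Z:Y\in\Y\}$. The conditions can be tested in time $n^{\max\{d,0\}+O(1)}$.
\end{theorem}

\begin{proof}
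If $\Y^+=\emptyset$, then by Lemma~\ref{lem:small} no packing has gain above $d$. Every tight set then has exactly $k$ nodes, so the cut is not a facet. Now assume (i). We show that $(a,b)$ is an equation of the cut if and only if
\begin{equation}\label{eq:system}
a_v=0\quad(v\in Z),\qquad a(X_Y)=b\quad(Y\in\Y).
\end{equation}
This gives both the characterization and the dimension formula. The running time follows by enumerating $\Y$ and using Gaussian elimination.

\emph{Necessity of \eqref{eq:system}.} Let $(a,b)$ be an equation. The sets $X_Y$, $Y\in\Y$, are tight, so $a(X_Y)=b$. Take $Y\in\Y^+$ and $v\in Z(Y)$, and recall that $|X_Y|\le k-1$.

If $v\notin X_Y$, then $X_Y+v$ is tight, because $v\in U\cup Q(Y)$. Hence $a_v=0$. If $v\in X_Y$, then $v\in S\setminus N(Y)$. By the definition of $Z(Y)$, some node $u\in(C_v-v)\cup Q(Y)$ reaches $v$. This node is not in $X_Y$. Both $X_Y+u$ and $X_Y+u-v$ are tight, and again $a_v=0$.

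\emph{Sufficiency of \eqref{eq:system}.} Let $(a,b)$ satisfy \eqref{eq:system}. Let $X$ be tight, and put $Y=X\cap W$. We show that $a(X)=b$.

\emph{Case 1: some subset of $Y$ has gain at least $d+1$.} By Lemma~\ref{lem:small}, some $Y_0\subseteq Y$ belongs to $\Y^+$. Within $W$, the sets $X$ and $X_{Y_0}$ differ by $Y\setminus Y_0\subseteq Q(Y_0)$. A node $i\in U\setminus Z(Y_0)$ lies in $S\setminus N(Y)$ and has $C_i=\{i\}$, so it belongs to both sets. Thus $X$ and $X_{Y_0}$ differ only within $Z$, and $a(X)=a(X_{Y_0})=b$.

\emph{Case 2: every subset of $Y$ has gain at most $d$.} Then $d\ge g(\emptyset)=0$ and $k\ge|X|\ge|X_Y|\ge k$. Hence $g(Y)=d$, and $X$ consists of $Y$ and exactly one node of each $C_i$, $i\in S\setminus N(Y)$. Those $C_i$ that have two or more nodes lie in $Z$, by (i). Therefore $a(X)=a(X_Y)$.

By Lemma~\ref{lem:small}, choose $Y_0\subseteq Y$ with $g(Y_0)=d$ and $|Y_0|\le d$. Each $j\in Y\setminus Y_0$ has a private node $i_j$ in $Y$, since otherwise $g(Y-j)=d+1$. These nodes are distinct. Because $g(Y_0+j)\le d$, we have $N(j)\setminus N(Y_0)=\{i_j\}$. Consequently, $Y_0$ and $Y_0+j$ belong to $\Y$, and $X_{Y_0+j}=X_{Y_0}+j-i_j$. Now \eqref{eq:system} gives $a_j=a_{i_j}$, and so
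\[
a(X_Y)=a(X_{Y_0})+\sum_{j\in Y\setminus Y_0}(a_j-a_{i_j})=b.\qedhere
\]
\end{proof}

\subsection{Explicit conditions for $|S|\le k$}

The algorithm of \citet{WK15} takes $S$ to be empty or equal to the incumbent seed set. For sets of this size, no rank computation is needed.

\begin{corollary}\label{cor:less}
For any $S$ with $|S|<k$, reduced or not, the cut \eqref{eq:cut} has dimension $n-|S\cap T|$. In particular, it is facet defining if and only if $S$ contains no root.
\end{corollary}

\begin{proof}
We may assume that $S$ is reduced. Since $d<0$, we have $\Y=\Y^+=\{\emptyset\}$ and $Q(\emptyset)=W$. Hence $V\setminus Z$ consists of the nodes $i\in S$ with $C_i=\{i\}$ that are not reachable from $W$. By \eqref{eq:source}, these are the roots in $S$. Now apply the dimension formula.
\end{proof}

Call $j\in W$ a \emph{hub} if it reaches at least two nodes of $S$. Call $j\in W$ \emph{supported} if it is a hub or is compatible with $\{j'\}$ for some hub $j'$.

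\begin{corollary}\label{cor:equal}
For a reduced set $S$ with $|S|=k$, the cut \eqref{eq:cut} is facet defining if and only if
\begin{enumerate}
\item there is a hub,
\item every node of $W$ that reaches no node of $S$ is supported, and
\item every node of $S$ lies on a directed cycle or is reachable from a supported node.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $d=0$ and $\Y^+=\{\{j\}:j\text{ is a hub}\}$, so (i) is necessary. Assume (i). Then $Z\cap W$ is the set of nodes compatible with a hub, and $U\setminus Z$ is the set of nodes that violate (iii). System \eqref{eq:system} becomes
\[
a_v=0\ \ (v\in Z),\qquad a(S)=b,\qquad a_j=a(N(j))\ \ (j\in W,\ N(j)\ne\emptyset).
\]
If $j$ violates (ii), then the unit vector of $j$, with $b=0$, is a solution. If $i$ violates (iii), then each $j\in W$ that reaches $i$ has $N(j)=\{i\}$ and $j\notin Z$. Setting $a$ to one on $i$ and on these nodes, and to zero elsewhere, gives a solution with $b=1$.

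Conversely, (iii) gives $a=0$ on $U$. Then $b=0$, and $a_j=0$ whenever $N(j)\ne\emptyset$. By (ii), all remaining nodes lie in $Z$.
\end{proof}

\begin{example}
Consider the nine-node network of \citet{WK15} with $k=2$. Its arcs go from node 1 to $5,6,7,8$, from node 2 to $4,5,6$, and from node 3 to $7,8,9$. Those authors observe that $S=\{7,8\}$ gives a facet and $S=\{7,9\}$ does not, although both sets satisfy their necessary conditions. Corollary~\ref{cor:equal} explains the difference. For $S=\{7,8\}$, the hubs are 1 and 3. Node 9 is compatible with the first, and nodes $2,4,5,6$ with the second. For $S=\{7,9\}$, the only hub is 3, and node 8 violates (ii).

Sets larger than the budget can also give facets. For $S=\{4,5,6\}$, we have $d=1$, $\{2\}\in\Y^+$ and $Z=V-2$. The packing $\{1\}\in\Y$ gives $X_{\{1\}}=\{1,4\}$, which omits node 2. By Theorem~\ref{thm:main}, $\theta\le3+3x_1+x_2+4x_3+x_7+x_8+x_9$ is a facet.
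\end{example}

A tight set remains tight when $k$ increases. Hence there is a \emph{facet threshold} $\kappa(S)$ such that \eqref{eq:cut} is a facet of $P_k$ exactly when $k\ge\kappa(S)$. By Corollary~\ref{cor:less}, $\kappa(S)=\infty$ if $S$ contains a root, and $\kappa(S)\le|S|+1$ otherwise.

\section{Linear Threshold Model}\label{sec:lt}

The \emph{condensation} of $G$ is obtained by contracting the strong components and merging parallel arcs. In the linear threshold model, each node has at most one incoming live arc \citep{KKT03}. No arc can then enter a component with two or more nodes. Hence the condensation is a \emph{branching}, that is, a forest whose trees are directed away from their top components.

\subsection{A formula for the facet threshold}

Suppose that the condensation is a branching. Each strong component lies in $U$ or in $W$. Call it \emph{relevant} if it reaches a node of $U$, and let $\tau$ be the number of relevant top components.

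For a relevant component $K\subseteq W$, let $\delta(K)\ge1$ be the number of its relevant children. Let $\eta(K)=1$ if $K$ has a child that is not relevant, and $\eta(K)=0$ otherwise. Let $\Pi_K$ be the path of components from the top of the tree to $K$, including both ends. All of these are relevant and lie in $W$. Define
\[
\mu(K)=\tau+\sum_{K'\in\Pi_K}(\delta(K')-1).
\]

\begin{theorem}\label{thm:lt}
If the condensation of $G$ is a branching and $S$ contains no root, then
\[
\kappa(S)=\max\Big(\{\tau+1\}\cup\{\mu(K)+\eta(K):K\subseteq W\text{ relevant}\}\Big).
\]
This value can be computed in time $O(n+m)$.
\end{theorem}

\begin{proof}
For relevant $K\subseteq W$, let $\mathcal F_K$ be the family of relevant components outside $\Pi_K$ that are top components or have their parent on $\Pi_K$. Then $|\mathcal F_K|=\mu(K)$. The subtrees of the members of $\mathcal F_K$ are pairwise disjoint, each meets $U$, and together they contain $U$. A tight set with no node on $\Pi_K$ must have a node in each of these subtrees.

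\emph{Necessity.} Suppose that the cut is a facet of $P_k$. Every tight set has at least $\tau$ nodes, and some tight set has fewer than $k$. Hence $k\ge\tau+1$.

Fix a relevant $K\subseteq W$. By Lemma~\ref{lem:tight}, a tight set has at most one node on $\Pi_K$. Some tight set has none, since otherwise the cut would have a nonzero equation. Hence $k\ge\mu(K)$. If $\eta(K)=1$, take a node $v$ in a child of $K$ that is not relevant. Some tight set contains $v$. That set has no node on $\Pi_K$, since otherwise two of its nodes would reach $v\in W$. As $v$ lies in none of the $\mu(K)$ subtrees, $k\ge\mu(K)+1$.

\emph{Sufficiency.} Let $k$ be at least the stated value, and let $(a,b)$ be an equation. Write $X_0$ for any set formed by choosing one node from each relevant top component, and $X_K$ for any set formed by choosing one node from each member of $\mathcal F_K$. All such sets are tight, and $|X_0|<k$.

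First, let $v\in U$. If $v$ lies in a top component, then that component meets $S$. It has at least two nodes, because $S$ contains no root. Hence $X_0$ can always be chosen to avoid $v$. Then $X_0+v$ is tight, so $a_v=0$.

Second, let $v$ lie in a relevant component $K\subseteq W$. In $X_K$, replace the nodes chosen from the children of $K$ by $v$. The new set is tight, so $a_v$ is the sum of the coefficients of the replaced nodes. Induction from the bottom of the tree gives $a_v=0$.

Finally, let $v$ lie in a component that is not relevant. If this component has no relevant ancestor, then $X_0+v$ is tight. Otherwise, its lowest relevant ancestor $K$ lies in $W$ and has $\eta(K)=1$, and $X_K+v$ is tight. In both cases $a_v=0$. Thus $(a,b)=(0,0)$.

After the strong components are found, one upward and one downward pass through the branching evaluate the formula.
\end{proof}

\subsection{Delayed constraint generation with facets only}

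Given an incumbent seed set $\bar X$, delayed constraint generation needs an optimality cut for which $\bar X$ is tight. Any such choice gives finite convergence, because each pair of a seed set and a scenario then generates at most one cut. The choice $S=\bar X$ fails to give a facet whenever a seed is a root.

Instead, let $D$ be the set of nodes reachable from at least two nodes of $\bar X$. Treating elements covered once differently from those covered more often is a known device in covering problems \citep[cf.][]{CFL19,WK19}. We show that it always gives a facet on a class of graphs that includes all linear threshold scenarios.

\begin{theorem}\label{thm:forest}
Suppose that the condensation of $G$ is a forest when directions are ignored. For every $\bar X$ with $|\bar X|\le k$, the cut \eqref{eq:cut} for the set $D$ is facet defining for $P_k$, and $\bar X$ is tight for it. The cut can be computed in time $O(n+m)$.
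\end{theorem}

\begin{proof}
We have $\hat R(D)=D$, and $D$ contains no root. Let $S\subseteq D$ be reduced with $\hat R(S)=D$. The set $\bar X$ is tight by Lemma~\ref{lem:tight}. By Corollary~\ref{cor:less}, it remains to show that $|S|<k$. We may assume $S\ne\emptyset$.

Form a bipartite graph on disjoint copies of $\bar X$ and $S$, joining $j\in\bar X$ to $i\in S$ if $j$ reaches $i$. We claim that it is a forest. By \eqref{eq:source}, a seed $j\in D$ has at most one neighbor, so it lies on no cycle. For the other seeds, put $O_j=\hat R(j)\setminus D$. These sets are pairwise disjoint. Each is a union of strong components that is connected in the condensation. If $j$ reaches $i\in S$, then a path from $j$ to $i$ stays in $O_j$ until it enters $D$, and by \eqref{eq:source} it enters at a node of $C_i$. Thus an arc joins $O_j$ to $C_i$. A cycle in the bipartite graph would therefore give an undirected cycle in the condensation, which proves the claim.

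Each $i\in S$ has at least two neighbors. Counting edges gives $2|S|\le|\bar X|+|S|-1$, so $|S|<k$.

To find $D$, propagate seed labels along the arcs, keeping at most two distinct labels at each node. Distinct children of a component have no common descendant. Hence the coefficient of a node in a component $K\subseteq W$ is $|K|$ plus the sum of the coefficients associated with the children of $K$ in $W$. Both computations take linear time.
\end{proof}

\section{Independent Cascade Model}\label{sec:ic}

Any directed graph can occur as a scenario of the independent cascade model. We show that the results of Section~\ref{sec:lt} do not extend to this model, even for \emph{two-layer} graphs, in which every arc goes from a root to a leaf (a node with no outgoing arc).

Both reductions start from \textsc{Multicolored Independent Set}. An instance is an undirected graph $H=(V_H,E_H)$ whose vertices are partitioned into nonempty color classes $H_1,\dots,H_q$, with $q\ge2$. A \emph{solution} is an independent set with one vertex of each color. Deciding whether a solution exists is NP-complete. Under the exponential time hypothesis (ETH), it cannot be done in time $f(q)|V_H|^{o(q)}$ for any computable $f$ \citep[Chapters 13 and 14]{Cygan15}.

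\subsection{Recognizing facets}

\begin{theorem}\label{thm:recog}
Given $G$, $k$ and a reduced set $S$, it is NP-complete to decide whether \eqref{eq:cut} is facet defining for $P_k$. This holds even if $G$ has two layers and the necessary conditions of Proposition~\ref{prop:wk} are satisfied. Moreover,
\begin{enumerate}
\item under ETH, no algorithm decides this in time $f(d)n^{o(d)}$ with $f$ computable, where $d=|S|-k\ge1$;
\item for every fixed $0<\varepsilon<1$, approximating $\kappa(S)$ within a factor $n^{1-\varepsilon}$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
A list of $n+1$ affinely independent tight sets certifies a facet, so the problem is in NP. Given $H$ and an integer $L\ge2$, let the roots of $G$ be the vertices of $H$ and new nodes $w_1,\dots,w_q,z$. The leaves are as follows.
\begin{itemize}
\item For each color $c$, there is a set $S_c$ of $L$ leaves, each with in-neighbors $H_c+w_c$.
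\item For each color $c$, there is a leaf $z_c$ with in-neighbors $w_c$ and $z$.
\item For each edge $uv\in E_H$, there is a leaf with in-neighbors $u$ and $v$.
\end{itemize}
Let $S=\bigcup_cS_c$, $X_0=\{w_1,\dots,w_q\}$ and $k\ge q+1$. The set $S$ has no root and is reachable from the $q<k$ roots in $X_0$, so the necessary conditions hold.

Let $(a,b)$ be an equation. The set $X_0$ is tight, and so is $X_0+u$ when $u$ is a vertex of $H$, an edge leaf or a node of $S$. Hence $a$ vanishes on these nodes. For $v\in H_c$, the sets $X_0-w_c+v$ and $X_0-w_c+v+z_c$ are tight. Hence $a_{w_c}=a_{z_c}=0$ and $b=0$. Only $a_z$ remains, so the cut is a facet if and only if some tight set contains $z$.

If $H$ has a solution, then adding $z$ to it gives a tight set. Thus $\kappa(S)\le q+1$. Suppose that $H$ has no solution, and let $X$ be a tight set containing $z$. By Lemma~\ref{lem:tight}, $X$ contains no $w_c$, and $X\cap V_H$ is independent. For each color $c$, the set $X$ contains a vertex of $H_c$ or all of $S_c$, and for at least one color it contains no vertex. Hence $|X|\ge q+L$, and so $\kappa(S)\ge q+L$.

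Taking $L=2$ and $k=q+1$, so that $d=q-1$, proves NP-hardness and (i). For (ii), put $M=|V_H|+|E_H|+2q+1$, $r=\lceil2/\varepsilon\rceil$ and $L=M^r$. Then $n=M+qL\le M^{r+1}$, and $(q+L)/(q+1)>M^{r-1}\ge n^{1-\varepsilon}$.
\end{proof}

\subsection{Finding a strong cut at the incumbent}

Theorem~\ref{thm:recog} does not rule out an efficient procedure, such as lifting, that always produces \emph{some} facet through the incumbent. The next result does. It places no restriction on the form of the optimality cut.

\begin{theorem}\label{thm:gen}
Given $G$, $k$ and $\bar X$ with $|\bar X|\le k$, consider the problem of finding a rational optimality cut for which $\bar X$ is tight.
\begin{enumerate}
\item For each integer $1\le t\le k$, such a cut of dimension at least $n-k+t$ can be found in time $n^{O(t)}$. For $t=1$, one may use \eqref{eq:cut} with $S=\bar X-j$ for any $j\in\bar X$, or with $S=\emptyset$ if $\bar X=\emptyset$.
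\item Fix $0<\varepsilon\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds such a cut of dimension at least $n-k+k^\varepsilon$. In particular, none always finds a facet.
\item Under ETH, the time in (i) cannot be reduced to $f(t)n^{o(t)}$ for any computable $f$.
\end{enumerate}
Statements (ii) and (iii) hold even for two-layer graphs.
\end{theorem}

\begin{proof}
\emph{The algorithm.} For $S=\bar X-j$, the right-hand side of \eqref{eq:cut} at $\bar X$ is $\sigma(\bar X)$. Corollary~\ref{cor:less} then gives the case $t=1$. For general $t$, if $|\bar X|<k-t$, the same corollary shows that $S=\bar X$ suffices. Otherwise, choose $B\subseteq\bar X$ with $|B|=k-t$, and consider the vectors $\pi\in\R^{V\setminus B}$ satisfying
\[
\pi(X\setminus B)-\pi(\bar X\setminus B)\ge\sigma(X)-\sigma(\bar X)
\qquad(B\subseteq X\subseteq V,\ |X|\le k).
\]
This system has at most $(n+1)^t$ rows. It is feasible, because the coefficients of \eqref{eq:cut} for $S=\bar X$ satisfy it. It has full column rank, because it includes the rows for $X=B$ and for all $X=B+v$. Hence linear programming finds a vertex $\pi$ in time $n^{O(t)}$. At this vertex, $n-k+t$ linearly independent rows hold with equality. Writing $\bar x$ for the characteristic vector of $\bar X$, consider
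\[
\theta\le\sigma(\bar X)+\sum_{j\notin B}\pi_j(x_j-\bar x_j)+(n+\|\pi\|_1)\sum_{i\in B}(1-x_i).
\]
This is valid at seed sets containing $B$ by the choice of $\pi$. At all other seed sets, its right-hand side is at least $n$. It therefore has the properties required in (i).

\emph{The reduction.} Given $H$ and any $k\ge q+1$, put $L=3k+1$. The roots of $G$ are the nodes of $\bar X=\{1,\dots,k\}$, together with $k$ copies of each vertex of $H$ and $k$ copies of a new node $z$. The leaves are as follows.
\begin{itemize}
\item For each $i\in\bar X$, there is a set $F_i$ of two leaves. Their in-neighbors are $i$ and all copies of $z$.
\item For each pair of distinct $i,i'\in\bar X$ and each color $c$, there is a \emph{pair block} of $L$ leaves. Their in-neighbors are $i$, $i'$ and all copies of the vertices in $H_c$.
\item For each $uv\in E_H$, there is an \emph{edge block} of $L$ leaves. Their in-neighbors are all copies of $u$ and $v$.
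\end{itemize}
We show that if $\bar X$ is tight for an optimality cut of dimension at least $n-k+q+1$, then the coefficients of that cut reveal whether $H$ has a solution.

For $j\notin\bar X$, let $\rho_j=|\hat R(j)\setminus\hat R(\bar X)|$. Any cut for which $\bar X$ is tight can be written uniquely as
\begin{equation}\label{eq:general}
\theta\le\sigma(\bar X)-\sum_{i\in\bar X}(3-\beta_i)(1-x_i)+\sum_{j\notin\bar X}(\rho_j+\gamma_j)x_j .
\end{equation}
The feasible seed sets are $X=(\bar X\setminus I)\cup J$, where $I\subseteq\bar X$, $J\subseteq V\setminus\bar X$ and $|J|\le|I|$. Let $h(I,J)$ be the number of leaves of $\bigcup_{i\in I}F_i$ reachable from $J$. Let $\ell(I,J)$ be the number of leaves in pair blocks that are not reachable from $X$. Let $\nu(J)=\rho(J)-|\hat R(J)\setminus\hat R(\bar X)|\ge0$. Since $\hat R(\bar X)$ consists of the pair blocks and the three-node sets $F_i+i$, we have
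\[
\sigma(X)=\sigma(\bar X)-3|I|+h(I,J)-\ell(I,J)+\rho(J)-\nu(J).
\]
The slack of \eqref{eq:general} at $(\sigma(X),X)$ is therefore
\begin{equation}\label{eq:slack}
\beta(I)+\gamma(J)-h(I,J)+\ell(I,J)+\nu(J).
\end{equation}

When $|I|=1$, the last two terms vanish. Represent $J=\emptyset$ by a dummy node $0$ with $\gamma_0=0$. Validity then gives
\begin{equation}\label{eq:swap}
\beta_i+\gamma_j\ge h_{ij}\qquad\big(i\in\bar X,\ j\in(V\setminus\bar X)+0\big),
\end{equation}
where $h_{ij}=2$ if $j$ is a copy of $z$, $h_{ij}=1$ if $j\in F_i$, and $h_{ij}=0$ otherwise. Let $\Gamma$ be the bipartite graph on $V+0$ whose edges are the pairs $ij$ for which \eqref{eq:swap} holds with equality. Let $\lambda$ be its number of connected components. It can be computed from the cut in polynomial time.

\emph{Claim 1. If $H$ has no solution, then the cut has dimension $n+1-\lambda$.}

Let $|I|\ge2$. Pair the nodes of $J$ with distinct nodes of $I$, and pair the remaining nodes of $I$ with $0$. Summing \eqref{eq:swap} gives $\beta(I)+\gamma(J)\ge0$. Also, $h(I,J)\le2k$.

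If $J$ contains no copy of a vertex of some color $c$, consider the block for $c$ and a pair in $I$. A leaf of this block is reachable from $X$ only if it is itself a seed, so $\ell(I,J)\ge L-k$. Otherwise, because $H$ has no solution, $J$ contains copies of two adjacent vertices. Both reach the same edge block, so $\nu(J)\ge L$. In either case, \eqref{eq:slack} is at least $L-3k=1$.

Thus the only tight sets are $\bar X$ and the sets corresponding to edges of $\Gamma$. Their differences from $\bar X$ are the columns of an oriented incidence matrix of $\Gamma$, with the row of node $0$ deleted. The full matrix has rank $n+1-\lambda$. Its rows sum to zero, so deleting one does not change the rank. This proves Claim 1.

\emph{Claim 2. If $H$ has a solution, then $\lambda>k-q$.}

Suppose, for contradiction, that $\lambda\le k-q$. Then $\Gamma$ has an edge, and hence at most $k-q-1$ isolated nodes. We can therefore choose a set $I$ of $q+1$ nonisolated nodes of $\bar X$. We can also choose a set $J$ consisting of a nonisolated copy of $z$ and a nonisolated copy of each of the $q$ vertices of the solution.

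Let $i^*$ minimize $\beta_i$ over $\bar X$, and put $\beta^*=\beta_{i^*}$. For any edge $ij$ of $\Gamma$, inequality \eqref{eq:swap} for $i^*$ and $j$, and the choice of $i^*$, give
\[
\beta_i=h_{ij}-\gamma_j\le\beta^*+h_{ij}-h_{i^*j}\le\beta^*+1,
\qquad
\gamma_j=h_{ij}-\beta_i\le h_{ij}-\beta^*.
\]
Hence $\beta(I)\le(q+1)(\beta^*+1)$ and $\gamma(J)\le2-(q+1)\beta^*$. The copy of $z$ gives $h(I,J)=2(q+1)$. Since all colors are present, $\ell(I,J)=0$. Since the solution is independent, $\nu(J)=0$. The slack \eqref{eq:slack} is thus at most $(q+3)-2(q+1)=1-q<0$. This contradicts the validity of the cut and proves Claim 2.

By the two claims, if the cut has dimension at least $n-k+q+1$, then $H$ has a solution if and only if $\lambda>k-q$. The size of $G$ is polynomial in $k$ and the size of $H$. Taking $k=(q+1)^{\lceil1/\varepsilon\rceil}$ proves (ii), and taking $k=t=q+1$ proves (iii).
\end{proof}

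\section{Conclusion}\label{sec:conc}

We have characterized the facet-defining submodular optimality cuts for all node sets, budgets and live-arc graphs. The results separate the two standard diffusion models. Under the linear threshold model, these cuts can be tested in linear time, and a facet through any incumbent can be found in linear time. Under the independent cascade model, the cuts with $|S|\le k$ are still easy to test, but no polynomial-time procedure can always replace them with facets through the incumbent unless $\mathrm P=\mathrm{NP}$.

We have not studied the effect of these results on solution times. It would be useful to test the cuts of Theorem~\ref{thm:forest} computationally, including on sparse independent cascade scenarios. Another direction is to find a complete linear description of $P_k$ in the original variables for the linear threshold model.

\end{document}
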